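\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\algone}{FedGLB-Scout}
\newcommand{\hd}[1]{\medskip\noindent\textbf{$\bullet$ #1}}

\title{The Price of Nonlinearity in Federated Learning for\\ Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated linear bandit algorithms match a centralized learner with a number of messages that is logarithmic in the horizon. For generalized linear bandits, the standard guarantees involve a curvature constant that can be exponentially large, and the communication needed to match the \emph{best} centralized learner has been unknown. We show that it is polynomial in the horizon. Consider $N$ clients, a horizon $T\ge N$, and any $d$-dimensional model class with bounded rewards whose centralized minimax regret is at most $r$, where $r\ge\sqrt{NT}$. Our algorithm has regret $\tilde O(d^2r)$ and sends $\tilde O(N^{3/2}\sqrt T+d^2N)$ messages, with no curvature constant. Conversely, on a three-dimensional logistic class, every protocol with regret $\tilde O(r)$ sends $\tilde\Omega(N^{3/2}\sqrt T)$ messages and $\tilde\Omega(NT)$ bits, once $N$ exceeds a polylogarithmic threshold. We also determine the worst-case trade-off. Up to logarithmic factors and an additive $\tilde O(N)$, regret $\lambda r$ with $1\le\lambda\ll N$ costs $\frac{NT}{\lambda r}(1+N/\lambda^2)$ messages in any fixed dimension $d\ge3$.
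\end{abstract}

\section{Introduction}
In federated bandit learning, $N$ clients face the same unknown reward model for $T$ steps and cooperate through a server. The aim is to do as well as one learner that sees all $NT$ interactions, while communicating rarely. For linear rewards this is possible with $O(dN^{3/2}\log(NT))$ messages, even when the arm sets change arbitrarily \cite{wang}.

Li and Wang \cite{liwang} asked whether communication efficiency survives the passage to generalized linear bandits (GLB), where estimates have no closed form. Their algorithm sends $\tilde O(dN^2\sqrt T)$ messages and has regret $\tilde O(\kappa d\sqrt{NT})$, where $\kappa$ is the inverse of the smallest slope of the link. They left a communication lower bound as an open problem. Two features of their result leave the original question unsettled. The factor $\sqrt T$ comes from an iterative solver, so it could be an artifact. Also, for the logistic link $\kappa$ is exponential in the parameter norm $S$, so the regret bound can be vacuous on problems that a centralized learner solves easily. How much communication does it take to match the best centralized learner?

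In this paper we answer this question up to polynomial factors in $d$ and logarithmic factors in $N,T,S$. Let $r\ge\sqrt{NT}$ bound the centralized minimax regret of the model class. In the worst case over classes, regret $\lambda r$ with $1\le\lambda\ll N$ costs
\begin{equation}\label{eq:law}
\frac{NT}{\lambda r}\Big(1+\frac{N}{\lambda^2}\Big)
\end{equation}
messages, apart from an additive $\tilde O(d^2N)$. The upper bound holds for every generalized linear model with bounded rewards and all bounded sets of arms and parameters (Theorem~\ref{thm:upper}). The lower bound holds for a logistic class in dimension three, against protocols with arbitrary messages, triggers and local computation (Theorem~\ref{thm:lower}). At $\lambda=1$ and $r=\sqrt{NT}$, Eq.~\eqref{eq:law} is of order $N^{3/2}\sqrt T$. The same class requires $\tilde\Omega(NT)$ bits, essentially as many as uploading every reward. Even in the standard logistic model, where arms and parameters range over full Euclidean balls, $\tilde\Omega(\sqrt{NT})$ messages are needed (Theorem~\ref{thm:ball}).

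A $\sqrt T$ rate is therefore unavoidable, but parameter estimation is not its cause. We give a closed-form estimator that needs only $\tilde O(d^2N)$ messages in total, whatever the curvature. The cost lies in coordinating exploration. A nonlinear model can contain many arms that must each be tried by somebody, and a client cannot tell on its own whether the others have already tried them.

\section{Related Work}
GLB was introduced by Filippi et al.\ \cite{filippi}. Faury et al.\ \cite{faury} and Abeille et al.\ \cite{abeille} moved $\kappa$ into a lower-order term of the logistic regret. Sawarni et al.\ \cite{sawarni} obtained a bound of this type with a number of policy updates polylogarithmic in $T$, although $\kappa$ remains in the lower-order term and in the update rule. Our hard classes grow with the horizon and have superpolynomial $\kappa$, so they do not conflict with such guarantees. They build on the needle-in-a-haystack logistic instances of Dong et al.\ \cite{dong} and Jun et al.\ \cite{jun}, and on the one-sided feedback of apple tasting \cite{apple}.

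Most work on federated contextual bandits assumes linear rewards \cite{wang,he,amani}. Amani et al.\ \cite{amani} proved that $\Omega(dN)$ bits are necessary, and Salgia and Zhao \cite{salgia} proved bounds of order $d\log T$ bits. We know of no earlier lower bound that is polynomial in $T$ for a stochastic parametric model of fixed dimension. The closest work to ours is \cite{liwang}, whose setting and measure of communication we adopt. Li et al.\ \cite{fedgo} treat nonlinear objectives on a fixed domain. The lower bound of Arjevani and Shamir \cite{arjevani}, invoked in \cite{liwang}, concerns the solution of a fixed optimization problem, which a bandit algorithm need not compute.

Our algorithm borrows from several sources. The estimator combines the online Newton step \cite{hazan}, Huber's clipped score \cite{huber}, uncertainty weighting \cite{hecorrupt} and a randomized trigger as in distributed counting \cite{cormode}. Arm selection trades regret against Hellinger distance, following Foster et al.\ \cite{dec}. To compare with the minimax regret we run an optimal algorithm on a reference model, as in the lower bounds of \cite{dec,tightdec}. The additional step here is to extract a hard sequence of arm sets from our own algorithm's trajectory. The centralized bound in Theorem~\ref{thm:ball} uses the counting argument of Russo and Van Roy \cite{russo} and a cap-packing argument in the style of Dudley \cite{dudley}.

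\section{Preliminaries}
We first describe the communication protocol, and then the reward model and the benchmark.

\subsection{Federated Bandit Learning}
There are $N$ clients and $T\ge N$ time steps. In each step the clients act in round-robin order, which gives $n=NT$ \emph{interactions}, indexed by $s\in[n]$. In interaction $s$ the active client sees a finite nonempty arm set $\cA_s$, pulls $x_s\in\cA_s$ and observes a reward $y_s\in[0,1]$. The arm sets are arbitrary and are fixed before learning starts.

Clients communicate only with the server. Any exchange is allowed before and after each pull. A client's behavior is a function of its own observations, the messages it has received with their times, and randomness that may be shared. As in \cite{liwang}, the cost $C_T$ counts transfers between the server and a client, regardless of their size. When messages are nonempty bit strings, we also count the total number of bits.

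\subsection{Federated Generalized Linear Bandit}
The reward of arm $x$ has density $p_z(y)=\exp(yz-m(z))$ with $z=x^\top\theta_\star$, relative to a known probability measure on $[0,1]$. Its mean is $\mu(z)=\dot m(z)$. Up to rescaling, this is the bounded-noise model of \cite{liwang}. In the \emph{logistic} model the rewards are binary and $\mu(z)=1/(1+e^{-z})$.

A \emph{class} consists of a known subset $\cX$ of the unit ball of $\R^d$ and a known subset $\Theta$ of the ball of radius $S\ge1$. We have $\cA_s\subseteq\cX$ and $\theta_\star\in\Theta$. The regret is
\[
R_T=\E\sum_{s=1}^n\Big[\max_{x\in\cA_s}\mu(x^\top\theta_\star)-\mu(x_s^\top\theta_\star)\Big].
\]
The regret and communication of a protocol \emph{on a class} are their largest expected values over $\theta_\star$ and the arm sets. The benchmark $R^\star$ is the infimum of the regret on the class over all centralized learners, which handle the $n$ interactions themselves. We fix a known number
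\[
r\ge\max\{R^\star,\sqrt n\}.
\]
We write $\iota=\log(2nS)$, and $\tilde O,\tilde\Omega$ hide powers of $\iota$. All other hidden constants are absolute. Let $H(z,z')=\int(\sqrt{p_z}-\sqrt{p_{z'}})^2\in[0,2]$ be the squared Hellinger distance. By Cauchy--Schwarz and $\int|\partial_zp_z|\le1$,
\begin{equation}\label{eq:tv}
|\mu(z)-\mu(z')|\le \mathrm{TV}(p_z,p_{z'})\le\min\big\{\sqrt{H(z,z')},\,|z-z'|\big\}.
\end{equation}

\paragraph{New Challenges} Competing with $R^\star$ raises two difficulties.
\begin{itemize}
\item \emph{No curvature.} Pulling an arm on a flat part of the link may leave every confidence ellipsoid essentially unchanged. A determinant-based trigger does not register such a pull, although it may rule out a parameter that the other clients are about to test.
\item \emph{No formula for the benchmark.} $R^\star$ depends on the geometry of $(\cX,\Theta)$. The cost of exploration must be compared with it directly.
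\end{itemize}

\section{Methodology}
This section presents our algorithm, bounds its regret and communication, and gives the matching lower bounds.

\subsection{\algone{} Algorithm}
\algone{} (Algorithm~\ref{alg:main}) maintains two shared objects. The \emph{model} $(\hat\theta,A)$ is known to all clients and changes rarely. The \emph{ledger} $\ell$ records how thoroughly each alternative parameter has been tested. It changes often, but only a random set of clients, called \emph{scouts}, receives it. Scouts explore, and all other clients act greedily. We write $(\hat\theta_s,A_s)$ for the model in force at interaction $s$.

\begin{algorithm}[h]
\caption{\algone{}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $r$ and an integer $g\in[N]$.
\STATE Set $\beta=c_1d\iota^3$, $U=\lceil c_2\beta d\iota\rceil$, $L=c_3U\iota$, $\gamma=6400r$ and $h=\lceil r\min\{1,g^2/N\}\rceil$, where $c_1,c_2,c_3$ are large constants. Split the clients into $\lceil N/g\rceil$ groups of size at most $g$.
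\STATE \textbf{Initialize} $\hat\theta=0$, $A=S^{-2}I$, $\ell\equiv0$, and $\Delta A_i=0$, $\Delta b_i=0$ for all $i$.
\FOR{$s=1,\dots,n$}
\STATE If a new period starts, the \textbf{server} draws one uniformly random scout per group and sends it $\ell$.
\STATE The active \textbf{client} pulls $\hat x_s$ if it is not a scout. A scout samples its arm using Eq.~\eqref{eq:equil} and records $I_s$.
\STATE The \textbf{client} performs the local update in Eq.~\eqref{eq:local}.
\STATE If fewer than $U$ global updates have occurred, the \textbf{client} triggers Eq.~\eqref{eq:global} with probability $\sigma_s$.
\STATE If a global update occurred or the period has lasted $Nh$ interactions, the period ends. Each \textbf{scout} then uploads the sum of its recorded functions $I_{s'}$, and the \textbf{server} adds these sums to $\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\hd{Local update.}
After pulling $x_s\ne0$, client $i$ computes $\hat z_s=x_s^\top\hat\theta_s$, the width $w_s=\sqrt\beta\|x_s\|_{A_s^{-1}}$, and $v_s=x_s/w_s$. It forms the clipped score
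\[
\phi_s(y)=\max\{-1,\min\{1,w_s(y-a_s)\}\},
\]
where $a_s\in[0,1]$ is chosen so that $\E_{\hat z_s}\phi_s=0$. Here $\E_z$ is expectation under $p_z$, and $a_s$ exists by the intermediate value theorem. If $x_s=0$, set $w_s=0$, $v_s=0$ and $\phi_s=0$. The local update is
\begin{equation}\label{eq:local}
\sigma_s=\tfrac12\big(\phi_s(y_s)^2+\E_{\hat z_s}\phi_s^2\big),\qquad
\Delta A_i\leftarrow\Delta A_i+\sigma_sv_sv_s^\top,\qquad
\Delta b_i\leftarrow\Delta b_i+\phi_s(y_s)v_s .
\end{equation}

\hd{Global update.}
The server collects all the statistics $(\Delta A_i,\Delta b_i)$, which the clients then reset. It computes, in this order,
\begin{equation}\label{eq:global}
A\leftarrow A+\sum_i\Delta A_i,\qquad \hat\theta\leftarrow\hat\theta+A^{-1}\sum_i\Delta b_i,
\end{equation}
and sends the result to everyone. This takes $O(N)$ messages and no iteration. We call the interactions between two consecutive global updates an \emph{epoch}.

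\hd{Arm selection.}
Let $\hat x_s$ maximize $x^\top\hat\theta_s$ over $\cA_s$, and let $x_{s,\theta}$ maximize $x^\top\theta$. Define
\begin{gather*}
\gap_s(x)=\mu(\hat x_s^\top\hat\theta_s)-\mu(x^\top\hat\theta_s),\qquad
\epsilon_s(\theta)=\mu(x_{s,\theta}^\top\theta)-\mu(\hat x_s^\top\hat\theta_s),\\
H_s(\theta,x)=H(x^\top\theta,x^\top\hat\theta_s).
\end{gather*}
Thus $\epsilon_s(\theta)$ is the extra reward that $\theta$ promises. The ledger is a function on an $n^{-2}$-net $\Theta_0\subseteq\Theta$. A scout considers the parameters that promise enough and have not yet been tested enough:
\[
W_s=\{\theta\in\Theta_0:\ \epsilon_s(\theta)\ge\gamma/n,\ \ell(\theta)\le L\}.
\]
For weights $\omega_{s,\theta}\ge0$ on $W_s$, the information gathered about any $\theta$ is measured by
\[
I_s(\theta)=H_s(\theta,\hat x_s)+\sum_{\theta'\in W_s}\omega_{s,\theta'}H_s(\theta,x_{s,\theta'}).
\]
The scout chooses weights such that, for every $\theta\in W_s$,
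\begin{equation}\label{eq:equil}
I_s(\theta)\ge\epsilon_s(\theta)/\gamma,\quad\text{with equality if }\omega_{s,\theta}>0.
\end{equation}
Such weights exist by Lemma~\ref{lem:exist}. It gives weight $1$ to $\hat x_s$ and weight $\omega_{s,\theta}$ to each $x_{s,\theta}$, and samples its arm in proportion to these weights.

\subsection{Theoretical Analysis}
We treat estimation and exploration separately, combine them, and then turn to lower bounds. All proofs are in the appendix.

\hd{Estimation error.}
Let $\bar\sigma_s$ be the conditional mean of $\sigma_s$ given the past and $x_s$.

\begin{lemma}[Estimation without Curvature]\label{lem:est}
For any rule of selecting arms, the following holds with probability at least $1-1/n$. Fewer than $U=O(d^2\iota^4)$ global updates occur, $\|\theta_\star-\hat\theta_s\|_{A_s}^2\le\beta$ for all $s$, and
\[
\sum_sH_s(\theta_\star,x_s)\le4\sum_s\bar\sigma_s\le U.
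\]
\end{lemma}

\hd{Cost of exploration.}
The equality in Eq.~\eqref{eq:equil} means that each explored arm is justified by a parameter that would otherwise be tested too little. If exploration were expensive, we could subsample these arms and parameters to obtain an instance on which every centralized learner has regret above $2r$. This gives the following deterministic statement.

\begin{lemma}[Upper Bound on Exploration Cost]\label{lem:explore}
Consider any sequence of at most $n$ interactions, each with an arm set $\cA_s\subseteq\cX$, a vector $\hat\theta_s\in\R^d$, a finite set $W_s\subseteq\{\theta\in\Theta:\epsilon_s(\theta)\ge\gamma/n\}$ and weights satisfying Eq.~\eqref{eq:equil}. Suppose that $\Lambda\ge\gamma$ and that $\sum_{s'<s}\min\{1,\gamma I_{s'}(\theta)\}\le\Lambda$ for all $s$ and $\theta\in W_s$. Then
\[
\text{\rm(a)}\ \ \max_s\sum_{\theta\in W_s}\omega_{s,\theta}=O(\iota),\qquad
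\text{\rm(b)}\ \ \sum_s\sum_{\theta\in W_s}\omega_{s,\theta}\,\gap_s(x_{s,\theta})=O(\Lambda\iota).
\]
\end{lemma}

\hd{Regret and communication cost.}
When one client in $g$ explores, a better arm takes $g$ times longer to find. Having accepted this loss, we can also let the ledger be stale by about $gr$ scout interactions. Together these savings reduce communication by up to a factor $g^3$.

\begin{theorem}[Regret and Communication Cost of \algone{}]\label{thm:upper}
On every class and for every $g\in[N]$, \algone{} satisfies
\[
R_T=O(d^2\iota^6\,g\,r),\qquad
C_T=O\Big(\frac{NT}{gr}\Big(1+\frac N{g^2}\Big)+d^2\iota^4N\Big).
\]
The bound on $C_T$ holds on every run. For $g=1$ it is $O(N^{3/2}\sqrt T+d^2\iota^4N)$.
\end{theorem}

\hd{Communication lower bounds.}
Let $P\ge1$, let $M$ be even, and let $\mu_0\in[1/n,1/2]$. A \emph{$(P,M,\mu_0)$-staircase} in a logistic class consists of a \emph{safe} arm, \emph{risky} arms $x_{q,k}$, and parameters $\theta_0$ and $\theta_{q,k}$, for $q\in[P]$ and $k\in[M]$, with three properties.
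\begin{itemize}
\item The safe arm has mean $\mu_0$ under all these parameters.
\item Under $\theta_0$, every risky arm has mean at most $n^{-3}$.
\item Under $\theta_{q,k}$, the arm $x_{q,k}$ has mean at least $1-n^{-3}$, and every other $x_{q',k'}$ with $q'\le q$ has mean at most $n^{-3}$.
\end{itemize}
We offer the levels $q=1,\dots,P$ in turn, showing some arms to most clients and others to only a fraction $\varrho$. The rare arms must be tried, since any of them may pay. A client that does not communicate cannot recognize them, and wastes about $1/\varrho$ pulls for each useful one.

\begin{lemma}[Communication on a Staircase]\label{lem:stair}
Let a protocol have regret at most $R$ on a class containing a $(P,M,\mu_0)$-staircase. Suppose that $\varrho\in[16/N,1]$ and a positive integer $h\le T/P$ satisfy $96R\le\varrho Nh$ and $48\varrho R\le\mu_0PM$. Then on this class the protocol sends at least
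\[
\frac{PM}{48\varrho\min\{h,M\}}\ \text{ messages}\qquad\text{and}\qquad\frac{PM-16}{16\log_2(16n^2)}\ \text{ bits}.
\]
\end{lemma}

\begin{theorem}[Communication Cost Lower Bound]\label{thm:lower}
There is a constant $c>0$ with the following property. For all $r\ge\sqrt n$ and $1\le\lambda\le c\min\{N,\sqrt{n/r}\}$, there is a logistic class with $d=3$, $S=n^{O(1)}$ and $R^\star\le r$ on which every protocol with regret at most $\lambda r$ sends
\[
\Omega\Big(\frac{NT}{\lambda r}\Big(1+\frac N{\lambda^2}\Big)\Big)\ \text{ messages}\qquad\text{and}\qquad
\Omega\Big(\frac{NT}{\lambda^2\log n}\Big)\ \text{ bits}.
\]
The same holds for a class with $d=O(\log^3n)$ and $S=O(\log^2n)$.
\end{theorem}

The restrictions on $\lambda$ lose essentially nothing. If $c\sqrt{n/r}<\lambda\le N$, then Eq.~\eqref{eq:law} is $O(N)$. If $\lambda\ge2N$, no communication is needed, since each client can run a centralized learner alone. Table~\ref{tb:compare} summarizes the comparison. Our last result shows that a polynomial cost also arises without any special choice of $\cX$ or $\Theta$.

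\begin{theorem}[Lower Bound for the Standard Logistic Model]\label{thm:ball}
Let $d=3$, let $\cX$ be the unit ball, and let $\Theta$ be the ball of radius $S=54\lceil n^{1/6}\rceil^2\log n$. Then $R^\star=\tilde O(\sqrt n)$. There is a constant $c>0$ such that, for $1\le\lambda\le c\min\{N,n^{1/12}\}$, every protocol with regret at most $\lambda\sqrt n$ sends $\Omega(\sqrt{NT}/\lambda)$ messages.
\end{theorem}

\begin{table}[h]
\centering
\caption{Regret and messages for fixed $d\ge3$ and $r=\sqrt{NT}$. Logarithmic factors and an additive $N$ in $C_T$ are omitted. Tightness is in the worst case over classes.}\label{tb:compare}
\smallskip\small
\begin{tabular}{lllll}
\toprule
Algorithm & Model & $R_T$ & $C_T$ & Tight by\\
\midrule
DisLinUCB \cite{wang} & linear & $\sqrt{NT}$ & $N^{3/2}$ & \\
FedGLB-UCB \cite{liwang} & GLB & $\kappa\sqrt{NT}$ & $N^2\sqrt T$ & \\
\algone{}, $g=1$ & GLB & $\sqrt{NT}$ & $N^{3/2}\sqrt T$ & Theorem~\ref{thm:lower}\\
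\algone{}, $g\le\sqrt N$ & GLB & $g\sqrt{NT}$ & $N^{3/2}\sqrt T/g^3$ & Theorem~\ref{thm:lower}\\
\algone{}, $\sqrt N\le g\ll N$ & GLB & $g\sqrt{NT}$ & $\sqrt{NT}/g$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined how much communication federated GLB needs, in the worst case, to approach the best centralized learner. Passing from the linear to the logistic link raises the number of messages from logarithmic in $T$ to order $\sqrt T$, and forces a nearly linear number of bits. The model itself can be fitted with little communication, so the increase is due to exploration.

Several questions remain. Our regret bound loses a factor $\tilde O(d^2)$ and needs an upper bound on $R^\star$. The scouts work with a net of $\Theta$, so their computation and their messages can be exponential in $d$. Theorem~\ref{thm:lower} shows that some messages must be long, but it does not rule out an efficient algorithm. Finally, for the class of Theorem~\ref{thm:ball} our bounds agree in $T$ and differ by a factor of $N$.

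\begin{thebibliography}{99}\small
\bibitem{abeille} M. Abeille, L. Faury, and C. Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem{amani} S. Amani, T. Lattimore, A. Gy\"orgy, and L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. \emph{ICML}, 2023.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{cormode} G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. \emph{ACM Trans. Algorithms}, 2011.
\bibitem{dong} S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem{faury} L. Faury, M. Abeille, C. Calauz\`enes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
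\bibitem{filippi} S. Filippi, O. Capp\'e, A. Garivier, and C. Szepesv\'ari. Parametric bandits: The generalized linear case. \emph{NeurIPS}, 2010.
\bibitem{tightdec} D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
\bibitem{dec} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{hazan} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{he} J. He, T. Wang, Y. Min, and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. \emph{NeurIPS}, 2022.
\bibitem{hecorrupt} J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
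\bibitem{apple} D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem{jun} K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}, 2021.
\bibitem{fedgo} C. Li, C. Liu, and Y.-X. Wang. Communication-efficient federated non-linear bandit optimization. arXiv:2311.01695, 2023.
\bibitem{liwang} C. Li and H. Wang. Communication efficient federated learning for generalized linear bandits. arXiv:2202.01087, 2022.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
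\bibitem{russo} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{salgia} S. Salgia and Q. Zhao. Distributed linear bandits under communication constraints. \emph{ICML}, 2023.
\bibitem{sawarni} A. Sawarni, N. Das, S. Barman, and G. Sinha. Generalized linear bandits with limited adaptivity. arXiv:2404.06831, 2024.
\bibitem{wang} Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_s$. With probability at least $1-\delta$, every interval $\mathcal I\subseteq[n]$ satisfies $\sum_{\mathcal I}X_s\le2\sum_{\mathcal I}\bar X_s+2\log(2n^2/\delta)$, and the same inequality with $X$ and $\bar X$ exchanged.
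\end{lemma}
\begin{proof}
By convexity, $\exp(X_s-(e-1)\bar X_s)$ and $\exp((1-1/e)\bar X_s-X_s)$ have conditional mean at most $1$. Apply Markov's inequality to their products over $\mathcal I$ and take a union bound.
\end{proof}

\begin{lemma}[Bernstein form of Theorem 3.4 of \cite{pinelis}]\label{lem:pinelis}
Let $(Z_k)$ be a martingale in a Euclidean space with $Z_0=0$, $\|Z_k-Z_{k-1}\|\le a$ and $\sum_k\E_{k-1}\|Z_k-Z_{k-1}\|^2\le v$ almost surely. Then
\[
\Prob\big(\sup_k\|Z_k\|\ge t\big)\le2\exp\big(-t^2/(2v+2at/3)\big).
\]
\end{lemma}

\begin{lemma}[Clipped Score]\label{lem:score}
Let $\phi(y)=\max\{-1,\min\{1,w(y-a)\}\}$ with $w>0$ and $\E_{\hat z}\phi=0$. Let $z=\hat z+\rho w$ with $|\rho|\le1$, and put $\bar\sigma=\frac12(\E_z\phi^2+\E_{\hat z}\phi^2)$. Then
\[
\rho\,\E_z\phi\ge\tfrac23\rho^2\bar\sigma,\qquad|\E_z\phi|\le4\bar\sigma,\qquad H(z,\hat z)\le4\bar\sigma .
\]
\end{lemma}
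\begin{proof}
Draw $Y\sim p_z$ and $Y'\sim p_{\hat z}$ independently. Put
\[
D=\phi(Y)-\phi(Y'),\qquad\xi=\rho w(Y-Y')/2,\qquad Q=\phi(Y)^2+\phi(Y')^2 .
\]
Then $\E D=\E_z\phi$ and $\E D^2=\E Q=2\bar\sigma$. The joint density $k$ satisfies $k(y,y')/k(y',y)=e^{2\xi}$. Symmetrizing in $(y,y')$ gives
\[
\E D=\E[D\tanh\xi],\qquad\big(1-\tfrac12H(z,\hat z)\big)^2=\iint\sqrt{k(y,y')k(y',y)}=\E[1/\cosh\xi].
\]
The number $D$ lies between $0$ and $w(Y-Y')$, and $|\rho D|\le2$. Hence $\rho D\tanh\xi\ge\rho D\tanh(\rho D/2)\ge\rho^2D^2/3$, which proves the first claim.

If either score is clipped then $Q\ge1$. Otherwise $|\xi|\le|D|/2$ and $D^2\le2Q$. In both cases $|D\tanh\xi|\le2Q$ and $1-1/\cosh\xi\le\min\{1,\xi^2/2\}\le Q$. The other two claims follow, since $H/2\le1-(1-H/2)^2$.
\end{proof}

\begin{lemma}\label{lem:exist}
Eq.~\eqref{eq:equil} has a nonnegative solution.
\end{lemma}
\begin{proof}
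For $\theta\in W_s$ put $\eta_\theta=H_s(\theta,x_{s,\theta})$. By Eq.~\eqref{eq:tv}, $\eta_\theta\ge\epsilon_s(\theta)^2>0$. The map
\[
\omega_\theta\mapsto\frac1{\eta_\theta}\Big(\frac{\epsilon_s(\theta)}\gamma-H_s(\theta,\hat x_s)-\sum_{\theta'\ne\theta}\omega_{\theta'}H_s(\theta,x_{s,\theta'})\Big)_+
\]
sends the box $\prod_\theta[0,\epsilon_s(\theta)/(\gamma\eta_\theta)]$ continuously into itself. By Brouwer's theorem it has a fixed point, and this point solves Eq.~\eqref{eq:equil}.
\end{proof}

\section{Proof of Lemma~\ref{lem:est}}
Let $\Phi=\|\theta_\star-\hat\theta\|_A^2$, which is initially at most $1$. We analyze the procedure without the cap $U$, stopped just after the first global update that makes $\Phi>\beta$. Until then $\rho_s=v_s^\top(\theta_\star-\hat\theta_s)$ lies in $[-1,1]$, so Lemma~\ref{lem:score} applies with $z=x_s^\top\theta_\star$. Interactions with $x_s=0$ contribute nothing. We write $\E_s$ for expectation given the past and $x_s$. The hidden constants below do not depend on $c_1$ or $c_2$, and are chosen so that all failure probabilities sum to at most $1/n$.

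\hd{Number of global updates.}
Both $\sigma_s$ and the indicator of a trigger have conditional mean $\bar\sigma_s$. Consider, on any interval, the number of triggers, $\sum\sigma_s$ and $\sum\bar\sigma_s$. By Lemma~\ref{lem:conc}, each is at most four times any other plus $O(\iota)$. An epoch contains at most one trigger, so
\begin{equation}\label{eq:epoch}
\sum_{s\in\text{epoch}}(\sigma_s+\bar\sigma_s)=O(\iota)\le\beta .
\end{equation}
Since $\|v_s\|_{A_s^{-1}}^2=1/\beta$, a global update multiplies $\det A$ by at least $1+\sum\sigma_s/\beta\ge\exp(\sum\sigma_s/(2\beta))$, where the sums run over the epoch. Also $|\phi_s|\le w_s$ on $[0,1]$, so $\sigma_s\|v_s\|^2\le1$ and $A\preceq(S^{-2}+n)I$. Over the whole run, therefore,
\[
\sum_s\sigma_s\le2\beta d\log(1+nS^2)+O(\iota).
\]
So the number of updates and $4\sum_s\bar\sigma_s$ are both $O(\beta d\iota)$, and both are less than $U$ if $c_2$ is large.

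\hd{Confidence ellipsoid.}
Let $G=\sum_{s\in\text{epoch}}\phi_s(y_s)v_s$, and let primes denote values after the epoch's update. Expanding the square gives
\[
\Phi'=\Phi+\sum_{s\in\text{epoch}}X_s+\|G\|_{A'^{-1}}^2,\qquad X_s=\sigma_s\rho_s^2-2\phi_s(y_s)\rho_s .
\]
Lemma~\ref{lem:score} gives $\E_sX_s\le-\rho_s^2\bar\sigma_s/3$. Moreover $\E_sX_s^2\le18\rho_s^2\bar\sigma_s$ and $|X_s|\le3$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E_se^{X_s/54}\le1$. By the maximal inequality for nonnegative supermartingales, every partial sum $X_1+\dots+X_s$ is at most $O(\iota)$.

Next split $\sqrt\beta\,G$ into its predictable and martingale parts, measured in the norm $\|\cdot\|_{A^{-1}}$, which is fixed during the epoch. The predictable part has norm at most $4\sum\bar\sigma_s=O(\iota)$. The martingale part has increments of norm at most $2$ and conditional variances at most $2\bar\sigma_s$. Stop it before $\sum\bar\sigma_s$ exceeds the bound in Eq.~\eqref{eq:epoch}, apply Lemma~\ref{lem:pinelis}, and take a union bound over the at most $n$ epochs. Its norm is also $O(\iota)$. Thus $\|G\|_{A'^{-1}}^2\le\|G\|_{A^{-1}}^2=O(\iota^2/\beta)$, and after every update
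\[
\Phi\le1+O(\iota)+O(\beta d\iota)\cdot O(\iota^2/\beta)=O(d\iota^3).
\]
This is at most $\beta$ if $c_1$ is large. So the procedure is never stopped and never reaches the cap. Finally, $H_s(\theta_\star,x_s)\le4\bar\sigma_s$ by Lemma~\ref{lem:score}. \qed

\section{Proof of Lemma~\ref{lem:explore}}
Call $j=(s_j,\theta_j)$ a \emph{witness} if $\theta_j\in W_{s_j}$ and $\omega_j:=\omega_{s_j,\theta_j}>0$. Write $x_j=x_{s_j,\theta_j}$ and $\gap_j=\gap_{s_j}(x_j)$. There are $O(\iota)$ dyadic scales $\epsilon\in[\gamma/n,1]$. It suffices to fix one, keep only the witnesses with $\epsilon_{s_j}(\theta_j)\in[\epsilon,2\epsilon)$, and prove both bounds without the factor $\iota$.

Put $b=20r$, $\alpha=1/40$ and $u=\lceil b/\epsilon\rceil$. Then $\gamma=320b$ and $b\le u\le2b/\epsilon\le n/2$. The equality in Eq.~\eqref{eq:equil} gives
\begin{equation}\label{eq:tight}
uI_{s_j}(\theta_j)\le\frac{2b}\epsilon\cdot\frac{2\epsilon}\gamma=\frac\alpha2 .
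\end{equation}
For a set $\cS$ of interactions, call $j$ \emph{clean} if $s_j\in\cS$ and
\[
u\sum_{s\in\cS,\,s\le s_j}I_s(\theta_j)\le\alpha,\qquad u\,|\{s\in\cS:s\le s_j\}|\le n .
\]
Let $H_{ji}=H_{s_i}(\theta_j,x_i)$ if $s_i\le s_j$, and $H_{ji}=0$ otherwise. As in Lemma~\ref{lem:exist}, $H_{jj}>0$.

\hd{Step 1: a centralized learner tests clean witnesses cheaply.}
We claim that for every set $J'$ of clean witnesses there are numbers $m_i\ge0$ with
\begin{equation}\label{eq:cover}
\sum_{i\in J'}m_i\le u|\cS|,\qquad\sum_{i\in J'}m_i\gap_i\le b+1,\qquad\sum_{i\in J'}m_iH_{ji}\ge\alpha\quad\text{for all }j\in J'.
\end{equation}
Build a sequence of arm sets with one block for each of the first $\lfloor n/u\rfloor$ elements $s$ of $\cS$ (or all of them, if there are fewer). Block $s$ offers $\{\hat x_s\}\cup\{x_i:i\in J',s_i=s\}$ for $u$ rounds. Pad the sequence arbitrarily to length $n$.

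Take a centralized learner with regret at most $2r$ on the class. Run it on this sequence, drawing the rewards in block $s$ from the parameter $\hat\theta_s$. Stop at the end of the last block, or earlier once the gaps $\gap_s$ of its pulled arms sum to at least $b$. Credit each pull of an arm other than $\hat x_s$ to one witness that contributed this arm to the block. Let $m_i$ be the expected number of pulls credited to $i$. The first two inequalities in Eq.~\eqref{eq:cover} are immediate.

Suppose that the third fails for $j$. Let $\tau$ be the earlier of the stopping time and the end of block $s_j$. For round $k$, let $D_k=H_s(\theta_j,x)$, where $s$ is the current block and $x$ is the pulled arm. Since $j$ is clean,
\[
\delta:=\E\sum_{k\le\tau}D_k\le\alpha+\sum_im_iH_{ji}<\frac1{20}.
\]
Let $Z_k$ be the square root of the likelihood ratio of $\theta_j$ against the simulation after $k$ rounds. Let $Z$ be its value at $\tau$, or at the first time it exceeds $2$ if that comes earlier. Given the past and the pulled arm, $Z_k$ has mean $Z_{k-1}(1-D_k/2)$. Hence $1-\E Z\le\delta$. Since $\E Z^2=1$, we obtain $\E(1-Z)^2\le2\delta$.

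Let $\mathcal E$ be the event $\sum_{k\le\tau}D_k\le1$. In the simulation, $\mathcal E$ and $|Z-1|\le1/2$ hold together with probability at least $1-9\delta\ge1/2$. In that case the likelihood ratio at $\tau$ is at least $1/4$. So $\mathcal E$ has probability at least $1/8$ when the rewards come from $\theta_j$.

On $\mathcal E$, Eq.~\eqref{eq:tv} and Cauchy--Schwarz show that the means of the pulled arms under $\theta_j$ and under the simulation differ by at most $\sqrt n$ in total up to time $\tau$. Because $j$ is clean, the same holds for the arms $\hat x_s$. There are two cases.
\begin{itemize}
\item The gaps sum to at least $b$ by time $\tau$. Comparing with $\hat x_s$, the regret under $\theta_j$ is at least $b-2\sqrt n$.
\item Block $s_j$ is completed by time $\tau$. Comparing with $x_j$, the regret in this block is at least $u\epsilon-\sqrt n\ge b-\sqrt n$.
\end{itemize}
Thus the expected regret under $\theta_j\in\Theta$ is at least $18r/8>2r$. This contradiction proves Eq.~\eqref{eq:cover}.

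\hd{Step 2: our weights on clean witnesses are no more expensive.}
Let $J$ be the set of all clean witnesses. Take prices $\pi_j\ge0$, and put $\nu_j=\pi_j/H_{jj}$. Cleanness gives $u\sum_{i\in J}\omega_iH_{ji}\le\alpha$ for every $j\in J$. Form $J_1$ by keeping each $j\in J$ independently with probability $u\omega_jH_{jj}\le\alpha$. Then
\[
\E\sum_{i\in J_1}\Big(\nu_i-\sum_{j\in J_1\setminus\{i\}}\nu_j\frac{H_{ji}}{H_{ii}}\Big)
=\sum_{j\in J}u\omega_j\pi_j\Big(1-u\sum_{i\in J\setminus\{j\}}\omega_iH_{ji}\Big)\ge(1-\alpha)\,u\sum_{j\in J}\omega_j\pi_j .
\]
Fix an outcome at least as large as this mean, and let $J'$ consist of those $i\in J_1$ whose term on the left is nonnegative. Then
\[
\sum_{j\in J'}\nu_j\ge(1-\alpha)u\sum_{j\in J}\omega_j\pi_j,\qquad\sum_{j\in J'}\nu_jH_{ji}\le2\pi_i\quad\text{for all }i\in J'.
\]
Apply Step 1 to $J'$, multiply its third inequality by $\nu_j$, and sum over $j$. This gives $\alpha\sum_{J'}\nu_j\le2\sum_{J'}m_i\pi_i$, and hence $u\sum_J\omega_j\pi_j\le100\sum_{J'}m_i\pi_i$. The choices $\pi_j=1$ and $\pi_j=\gap_j$ yield
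\begin{equation}\label{eq:clean}
\sum_{j\text{ clean}}\omega_j\le100|\cS|,\qquad u\sum_{j\text{ clean}}\omega_j\gap_j\le100(b+1).
\end{equation}
For $\cS=\{s\}$, every witness at $s$ is clean by Eq.~\eqref{eq:tight}. This proves (a).

\hd{Step 3: subsampling makes most witnesses clean.}
Put each interaction in $\cS$ independently with probability $p=\gamma/(1000u\Lambda)$. Fix $j$ and condition on $s_j\in\cS$. Since $320u/\gamma\ge1$,
\[
\Prob\Big(u\sum_{s\in\cS,\,s<s_j}I_s(\theta_j)>\frac\alpha2\Big)\le p\sum_{s<s_j}\min\{1,80uI_s(\theta_j)\}\le p\,\frac{320u}\gamma\,\Lambda=0.32 .
\]
By Markov's inequality, $u|\{s\in\cS:s<s_j\}|>n/2$ has probability at most $2up\le0.002$. With Eq.~\eqref{eq:tight} and $u\le n/2$, this shows that $j$ is clean with conditional probability at least $1/2$. Taking expectations in Eq.~\eqref{eq:clean} gives $\frac{pu}2\sum_j\omega_j\gap_j\le100(b+1)$. Thus $\sum_j\omega_j\gap_j=O(\Lambda)$, which proves (b). \qed

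\section{Proof of Theorem~\ref{thm:upper}}
\hd{Communication.}
There are at most $U$ global updates, each costing $O(N)$ messages. There are at most $T/h+U+1$ periods, each costing $2\lceil N/g\rceil$ messages. Substituting $h$ gives the bound on $C_T$.

\hd{Regret.}
By Eq.~\eqref{eq:tv}, replacing $\theta_\star$ with its nearest point in $\Theta_0$ changes the law of the run by at most $1/n$ in total variation, and changes the regret by $O(1)$. So assume $\theta_\star\in\Theta_0$. Events of probability $O(1/n)$ contribute $O(1)$ and are ignored below. The regret of interaction $s$ equals
\begin{equation}\label{eq:decomp}
\epsilon_s(\theta_\star)+\gap_s(x_s)+\big[\mu(x_s^\top\hat\theta_s)-\mu(x_s^\top\theta_\star)\big].
\end{equation}
By Lemma~\ref{lem:est} and Eq.~\eqref{eq:tv}, the third terms sum to at most $\sqrt{nU}$.

The second term vanishes for clients that are not scouts. Since $r\ge\sqrt{NT}\ge N$, we have $h\le2r\min\{1,g^2/N\}$. So a period contains at most $\lceil N/g\rceil h\le4gr$ scout interactions. For $\theta\in W_s$, the ledger shows that earlier periods contribute at most $L$ to $\sum I_{s'}(\theta)$. Hence Lemma~\ref{lem:explore} applies to the scout interactions of every run, with $\Lambda=\gamma L+4gr$. By part (b), the second terms have expected sum $O((\gamma L+gr)\iota)$.

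For the first term, consider the scouts. Given the past, $H_s(\theta_\star,x_s)$ has mean $I_s(\theta_\star)/(1+\sum_\theta\omega_{s,\theta})$. Lemmas~\ref{lem:est}, \ref{lem:explore}(a) and~\ref{lem:conc} therefore give
\[
\sum_{s\text{ scout}}I_s(\theta_\star)=O(\iota(U+\iota))\le L
\]
if $c_3$ is large. So $\ell(\theta_\star)\le L$ throughout. Eq.~\eqref{eq:equil} then gives $\epsilon_s(\theta_\star)_+\le\gamma I_s(\theta_\star)+\gamma/n$ at every scout interaction, and
\[
\sum_{s\text{ scout}}\epsilon_s(\theta_\star)_+\le\gamma(L+1).
\]

To pass to all clients, condition on the past at the start of an epoch. Define $\epsilon_s(\theta_\star)$ for all later $s$ using this epoch's $\hat\theta$, and draw the scouts in advance as if the epoch never ended. For a fixed end time, the scouts' sum of $\epsilon_s(\theta_\star)_+$ is a sum of independent variables in $[0,h]$, one per group and period. Its mean is at least $1/g$ times the sum over all clients. Lemma~\ref{lem:conc} and a union bound over epochs and end times give, in every epoch,
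\[
\sum_s\epsilon_s(\theta_\star)_+\le2g\sum_{s\text{ scout}}\epsilon_s(\theta_\star)_++O(gh\iota).
\]
There are at most $U+1$ epochs and $h\le2r$, so the first terms in Eq.~\eqref{eq:decomp} sum to $O(grL)$. Since $L=O(d^2\iota^5)$, the total regret is $O(d^2\iota^6gr)$. \qed

\section{Proof of Lemma~\ref{lem:stair}}
Generate each risky reward by comparing the arm's mean with an independent uniform variable, one per interaction. Condition on all these variables exceeding $n^{-3}$. This event has probability at least $1/2$, so conditioning at most doubles the expected regret, messages and bits. It leaves all other randomness unchanged, and risky arms with mean at most $n^{-3}$ now always pay $0$. We draw the safe arm's rewards in advance.

\hd{Two distributions of arm sets.}
Use $P$ phases of $h$ time steps, and offer only the safe arm afterwards. Throughout phase $q$, client $i$ is offered the safe arm and a fixed subset of $\{x_{q,k}\}_{k\in[M]}$. These subsets are drawn independently across phases, in one of two ways.
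\begin{enumerate}
\item[(I)] Split $[M]$ into halves numbered $0$ and $1$. Draw a fair bit $B_q$ and independent flags $F_{q,i}\sim\mathrm{Bernoulli}(\varrho)$. Client $i$ is offered half $B_q\oplus F_{q,i}$. The arms in half $B_q\oplus1$ are called \emph{rare}.
\item[(II)] Each arm is independently \emph{rare} with probability $1/2$. A rare arm is offered to each client independently with probability $\varrho$. Every other arm is offered to all clients.
\end{enumerate}
In both cases an arm is rare with probability $1/2$, and is then offered to $\mathrm{Bin}(N,\varrho)$ clients. Expectations below are under $\theta_0$ and include the random arm sets. A lower bound on such an average also holds for some fixed sequence of arm sets.

\hd{Many rare arms are pulled.}
Let $K_{q,i}$ and $X_{q,i}$ count the distinct risky arms and the distinct rare arms that client $i$ pulls in phase $q$. By Chebyshev's inequality and $\varrho N\ge16$, the arm $x_{q,k}$ is rare and offered to at least $\varrho N/2$ clients with probability at least $3/8$. If in addition nobody pulls it, then the runs under $\theta_0$ and $\theta_{q,k}$ agree through phase $q$, and the latter has regret at least $\varrho Nh/6\ge16R$. The conditional expected regret is at most $2R$, so this happens with probability at most $1/8$. Each arm is therefore rare and pulled with probability at least $1/4$, and $\sum\E X_{q,i}\ge PM/4$.

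Under $\theta_0$ a risky pull costs at least $2\mu_0/3$. So $\sum\E K_{q,i}\le3R/\mu_0\le PM/(16\varrho)$, and
\begin{equation}\label{eq:excess}
\sum_{q,i}\E[X_{q,i}-2\varrho K_{q,i}]\ge PM/8 .
\end{equation}

\hd{Messages.}
Use distribution (I) and fix $(q,i)$. Let $\mathcal B$ be the event that client $i$ sends or receives a message in phase $q$. Consider two hypothetical runs of this phase, both started from the actual state.
\begin{itemize}
\item Client $i$ receives nothing. Let $\mathcal C$ be the event that it sends a message, and let $K'$ count the distinct risky arms it pulls.
\item The server and the other clients hear nothing from client $i$. Let $\mathcal D$ be the event that the server sends a message to $i$.
\end{itemize}
The first run depends on the draws of phase $q$ only through $B_q\oplus F_{q,i}$. The second depends on them only through $B_q$ and the other clients' flags. So each run, taken alone, is independent of $F_{q,i}$.

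The actual run agrees with both until the first message on client $i$'s link. Hence $\mathcal B=\mathcal C\cup\mathcal D$, and $K_{q,i}=K'$ outside $\mathcal B$. Both counts are at most $k_0=\min\{h,M\}$, so
\[
X_{q,i}=F_{q,i}K_{q,i}\le F_{q,i}\big(K'+k_0\mathbf 1_{\mathcal C}+k_0\mathbf 1_{\mathcal D}\big),\qquad K'\le K_{q,i}+k_0\mathbf 1_{\mathcal B}.
\]
Taking expectations gives $\E X_{q,i}\le\varrho\E K_{q,i}+3\varrho k_0\Prob(\mathcal B)$. Summing over $(q,i)$ and using Eq.~\eqref{eq:excess}, the expected number of messages is at least $PM/(24\varrho k_0)$.

\hd{Bits.}
Use distribution (II) and fix $(q,i)$. Let $\cH$ consist of client $i$'s arm set in phase $q$ and all randomness other than the arm-set draws of that phase. Given $\cH$, the risky arms in this set are independently rare with probability $\varrho/(1+\varrho)\le\varrho$.

Let $\Pi$ be the list of messages that the client receives in the phase, with their times, and let $|\Pi|$ be its number of bits. The client's pulls are determined by $\cH$ and $\Pi$. For a fixed list $\pi$, let $Y(\pi)$ be the value of $X_{q,i}-2\varrho K_{q,i}$ if the client receives $\pi$. Since $1+\varrho\le2^{2\varrho}$, we have $\E[2^{Y(\pi)}\mid\cH]\le1$.

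At most $(8n)^t$ lists have $t$ bits, because each bit is described by its value, whether it ends a message, and one of $2n$ times. Therefore
\[
\E\big[2^{Y(\Pi)}(16n^2)^{-|\Pi|}\big]\le\sum_\pi(16n^2)^{-|\pi|}\le\sum_{t\ge0}(2n)^{-t}\le1+\frac1n .
\]
Jensen's inequality gives $\E Y(\Pi)\le\log_2(16n^2)\,\E|\Pi|+2/n$. Summing over the $PN\le n$ pairs and using Eq.~\eqref{eq:excess}, the expected number of bits is at least $(PM/8-2)/\log_2(16n^2)$.

Removing the initial conditioning halves both bounds. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Set
\[
M=2\lfloor r/5\rfloor,\qquad\varrho=\frac M{48\lambda r},\qquad h=\Big\lceil\frac{96\lambda r}{\varrho N}\Big\rceil,\qquad P=\lfloor T/h\rfloor,\qquad\mu_0=\frac1P .
\]
Since $r\ge N\ge\lambda/c$, we have $\varrho=\Theta(1/\lambda)$ and $h=\Theta(\lambda^2r/N)$. For small $c$ it follows that $\varrho\ge16/N$, $P\ge2$ and $P=\Theta(n/(\lambda^2r))$.

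\hd{The class.}
Let $Z=5PM^2$ and $B=6\log n$. For $q\in[P]$, $q'\in[P+1]$ and $k,k'\in[M]$, define
\[
x_{q,k}=\tfrac1Z\big(\tfrac12+q-Pk^2,\ 2Pk,\ 1\big),\qquad\theta_{q',k'}=BZ\big(1,\ k',\ -q'-Pk'^2\big).
\]
The safe arm is $\frac1Z(-\log(P-1)/B,0,0)$, and its mean is always $1/P$. Let $\cX$ and $\Theta$ consist of these vectors. The arms lie in the unit ball, $S=n^{O(1)}$, and
\[
x_{q,k}^\top\theta_{q',k'}=B\big(\tfrac12+q-q'-P(k-k')^2\big).
\]
So $x_{q,k}$ has mean at least $1-n^{-3}$ if $k=k'$ and $q\ge q'$, and at most $n^{-3}$ otherwise. With $\theta_0=\theta_{P+1,1}$, this is a $(P,M,\mu_0)$-staircase.

Lemma~\ref{lem:stair} applies with $R=\lambda r$. It gives $\Omega(\frac P\varrho\max\{1,M/h\})$ messages and $\Omega(PM/\log n)$ bits, which are the stated bounds.

\hd{Centralized regret.}
Up to an additive $1$ in the regret, we may take the risky means to be exactly $0$ or $1$. Call $k$ the \emph{column} and $q$ the \emph{level} of $x_{q,k}$. In each column, consider only the offered arm of highest level. Call it a \emph{candidate} unless it has already paid $0$, or some other column has already paid $1$. The learner pulls a uniformly random candidate. If there is none, it pulls the safe arm when offered, and any arm otherwise.

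Whenever an arm of mean $1$ is offered, some candidate has mean $1$. Until the first risky success, each such round succeeds with probability at least $1/M$. Afterwards that candidate is the only one. These rounds therefore contribute at most $M$ to the expected regret.

In any other round, regret arises only if a candidate is pulled, and is then at most $1/P$. That arm is never a candidate again, so these rounds contribute at most $PM/P=M$. Hence $R^\star\le2M+1\le r$.

\hd{Polylogarithmic norm.}
Index coordinates by pairs (column, dyadic interval). Let $a_{q,k}$ indicate the pairs $(k,D)$ with $q\in D$, over the $O(\log n)$ relevant lengths. Let $b_{q',k'}$ indicate the pairs $(k',D)$ with $D$ in the canonical dyadic partition of $[q',P]$. These vectors have squared norm $O(\log n)$, and $a_{q,k}^\top b_{q',k'}=\mathbf 1\{k=k',q\ge q'\}$.

The Johnson--Lindenstrauss lemma \cite{jl} maps any $t$ vectors to dimension $O(\varepsilon^{-2}\log t)$ while changing each inner product $a^\top b$ by at most $\varepsilon\|a\|\|b\|$. With $\varepsilon=\Theta(1/\log n)$, we obtain images $a',b'$ in dimension $O(\log^3n)$ with error at most $1/4$. Take the arms $(a',1)/Z$ and the parameters $2BZ(b',-\frac12)$, where now $Z=O(\sqrt{\log n})$ normalizes the arms. Take the safe arm $(0,\log(P-1)/B)/Z$. The means satisfy the same bounds as before, and $S=O(\log^2n)$. \qed

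\section{Proof of Theorem~\ref{thm:ball}}
\hd{Communication.}
Let $m=\lceil n^{1/6}\rceil$ and $\zeta=m^{-2}$. Let $e_1,\dots,e_m$ be equally spaced unit vectors in $\R^2$, so that $e_j^\top e_k\le1-8\zeta$ for $j\ne k$. For layers $l\in[m^2]$, put $t_l=2-l\zeta$ and
\[
x_{l,k}=\tfrac13\big(e_k,\ \tfrac\zeta2-t_l\big),\qquad\theta_{l,k}=\tfrac S3(t_le_k,\ 1),\qquad\theta_0=\tfrac S3(0,0,1).
\]
Under $\theta_{l,k}$, the logit of $x_{l,k}$ is $S\zeta/18=3\log n$, and every other arm in layers up to $l$ has logit at most $-3\log n$. Under $\theta_0$ all these arms have logit at most $-3\log n$. The safe arm $x=0$ has mean $1/2$.

Set $R=\lambda\sqrt n$, $\varrho=1/(192\lambda)$ and $h=\lceil96R/(\varrho N)\rceil$. Let $M$ be the least even integer with $M\ge m^3h/T$. Then $M=\Theta(\lambda^2)$, and for small $c$ we have $M\le m$ and $\varrho\ge16/N$. Cut each layer into $\lfloor m/M\rfloor$ disjoint sets of $M$ arms, and list the sets layer by layer. This is a $(P,M,1/2)$-staircase with $P=m^2\lfloor m/M\rfloor\le T/h$ and $PM\ge\sqrt n/2$. Lemma~\ref{lem:stair} gives at least $P/(48\varrho)=\Omega(\sqrt n/\lambda)$ messages.

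\hd{Centralized regret.}
The learner maintains the estimator of Lemma~\ref{lem:est}. Call $\theta\in\Theta$ \emph{plausible} at time $s$ if
\[
\|\theta-\hat\theta_s\|_{A_s}^2\le\beta\qquad\text{and}\qquad\sum_{s'<s}H_{s'}(\theta,x_{s'})\le U.
\]
It chooses $x_s\in\cA_s$ and a plausible $\theta_s$ to maximize $z_s=x_s^\top\theta_s$, and pulls any arm if nothing is plausible. On the event of Lemma~\ref{lem:est}, $\theta_\star$ is always plausible. The regret is then at most $\sqrt{nU}+\sum_s(\mu(z_s)-\mu(\hat z_s))_+$, and $z_s-\hat z_s\le w_s$. We split the rounds with $z_s>\hat z_s$ into two types.

First suppose that $\hat z_s\ge\min\{z_s,0\}-3$. If $z_s-\hat z_s\le3$, then $|\ddot\mu|\le\dot\mu$ gives $\mu(z_s)-\mu(\hat z_s)\le e^3\dot\mu(\hat z_s)(z_s-\hat z_s)$. Otherwise $\hat z_s\ge-3$ and $w_s>3$, and $1-\mu(\hat z_s)=O(\dot\mu(\hat z_s))$. In both cases the summand is $O(\dot\mu(\hat z_s)\min\{1,w_s\})$. Since $\phi_s(1)-\phi_s(0)\ge\min\{1,w_s\}$, we have $2\bar\sigma_s\ge\dot\mu(\hat z_s)\min\{1,w_s\}^2$. These rounds therefore contribute $O(\sum_s\sqrt{\bar\sigma_s})=O(\sqrt{nU})$.

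Group the remaining rounds by $a=\lfloor\min\{z_s,0\}\rfloor$. They satisfy $z_s\ge a$, $\hat z_s<a-2$ and $\mu(z_s)\le e^{a+1}$. The groups with $a<-\log n$ contribute $O(1)$ in total, so fix $a\ge-\log n$. If $s'<s$ are in this group and $x_{s'}^\top\theta_s\ge a-1$, then $H_{s'}(\theta_s,x_{s'})=\Omega(e^a)$. By plausibility, each $s$ has $O(Ue^{-a})$ such predecessors. Greedy coloring thus splits the group into $O(Ue^{-a})$ sequences, in each of which
\[
x_s^\top\theta_s\ge a,\qquad x_{s'}^\top\theta_s<a-1\quad\text{for }s'<s.
\]
It remains to show that each sequence has length $\tilde O(S^{3/2})$.

Discard the first element of the sequence. The others satisfy $\|\theta_s\|_\infty\in[1/2,S]$. Split them into $O(\iota^2)$ parts, according to the signed coordinate that attains $\|\theta_s\|_\infty$ and to its value up to a factor $1+1/(2\log n)$. Within a part, scale each $\theta_s$ up by at most this factor, so that the resulting points $\theta_s'$ lie in a common plane. Then $x_s^\top\theta_s'\ge a-1/2$, and $x_{s'}^\top\theta_s'\le a-1$ for $s'<s$.

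For every $s$ but the last, projecting $x_s$ onto the plane's directions and normalizing gives a unit vector $u_s$ with $u_s^\top(\theta_s'-\theta'_{s''})\ge1/2$ for all later $s''$. Within the plane, consider the caps
\[
\{y:\ \|y-\theta_s'\|\le S,\ u_s^\top(y-\theta_s')>S-\tfrac12\}.
\]
Each cap misses the disc of radius $S$ around every later point, so the caps are disjoint. Each has area $\Omega(\sqrt S)$, and all lie in a disc of radius $3S$. Hence a part has $O(S^{3/2})$ elements.

Summing over $a$, the rounds of the second type contribute $\tilde O(US^{3/2})=\tilde O(\sqrt n)$. \qed

\end{document}
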